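# Convergent upper bounds in global minimization with degenerate equality constraints of finite type

Claude

*Autonomous unpublished manuscript*

**Abstract** Spatial branch-and-bound methods need valid upper bounds that tend to the globally minimal value. Füllner, Kirst and Stein construct such bounds for nonlinear equality constraints with linearly independent gradients. We give a procedure that allows the gradients to be dependent. Suppose that the data are smooth and that the globally minimal points are of finite type, a property that fails only in infinite codimension. Then our bounds converge whenever the minimal value is upper semicontinuous under smooth perturbations of the constraints. Otherwise no valid procedure based on interval enclosures can be guaranteed to converge. This is a convergence result without a complexity bound. For continuously differentiable data under the Mangasarian–Fromovitz condition, one linear program per box suffices, with error $o(w)$ on boxes of width $w$ that contain the minimal point. Inequality constraints and active box constraints are allowed throughout.

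**Keywords** Branch-and-bound · Feasibility verification · Degenerate constraints · Kergin interpolation · Łojasiewicz inequality

**Mathematics Subject Classification** 90C26 · 65G20

## 1 Introduction

This article is concerned with valid upper bounds for the minimal value $v^*$ of

$$P(B):\quad \min_x f(x)\quad\text{s.t.}\quad h(x)=0,\quad g_i(x)\le 0,\ i\in I,\quad x\in B .$$

Here $B=[\underline b,\bar b]\subseteq\mathbb R^n$ is a rational box with nonempty interior, $I$ is finite, and $h$ has $m$ components, $1\le m\le n$. The data $f,g,h$ are at least $C^1$ near $B$. We call them *smooth* if they are $C^\infty$ there.

Füllner, Kirst and Stein [11, Theorem 4.11 and Corollary 4.12] treat the case $I=\emptyset$. They assume that the box constraints are inactive on the feasible set and that the linear independence constraint qualification (LICQ) holds at the globally minimal points. They show that a test based on Miranda's theorem eventually succeeds along nested boxes of bounded aspect ratio that shrink to such a point. For a box of width $w$, their bound is taken over an enlarged box with edges of order $\sqrt w$.

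We replace LICQ by a much weaker condition. For a $C^1$ map $p$ into $\mathbb R^m$, let $F_p(x)\in\mathbb R^\kappa$ list the components of $p(x)$ and all $m\times m$ minors of $Dp(x)$. A zero $x$ of $h$ is *singular* if $F_h(x)=0$, and *regular* otherwise.

**Definition 1.1** A zero $x^*$ of a smooth map $h$ is of *finite type* if the Taylor series of the components of $F_h$ at $x^*$ generate an ideal of finite codimension in $\mathbb R[[x-x^*]]$.

Regular zeros are those for which this codimension is zero. For analytic $h$, finite type means that $F_h$ has no complex zero near $x^*$ other than possibly $x^*$. The rank of $Dh(x^*)$ is unrestricted. By a theorem of Tougeron, the germs that are not of finite type form a set of infinite codimension (see [21]), whereas singular zeros already occur in generic one-parameter families.

Our main result is Theorem 4.7. For smooth problems whose globally minimal points are of finite type, it determines exactly when convergent upper bounds are possible. They are possible if and only if small smooth perturbations of the constraints cannot make $v^*$ jump upwards, and a single algorithm then computes them. For $C^1$ data the theorem also strengthens the result of [11] directly. It replaces LICQ by the Mangasarian–Fromovitz constraint qualification (MFCQ), drops the conditions on the boundary and on the shape of the boxes, and gives the error $o(w)$, or $O(w^2)$ for Lipschitz gradients.

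The closest earlier work falls into two groups. In global optimization, Kearfott [13] verifies feasibility by interval Newton methods. Füllner, Kirst, Otto and Rebennack [10] extend [11] to inequalities by approximating active index sets. Both approaches rest on linear independence. For inequality constraints, Kirst, Stein and Steuermann [16] use Mangasarian–Fromovitz directions, and Kirst and Füllner [15] restrict right-hand sides.

The second group uses topology. Franek, Ratschan and Zgliczynski [9] show that, for $m=n$, the degree detects all zeros that survive uniformly small continuous perturbations. Franek and Krčál [7] and Franek, Krčál and Wagner [8] treat $m<n$ under restrictions on the dimensions, and [8] includes optimization. These methods need only continuous data. Within the class of smooth problems of finite type, our procedure needs no restriction on the dimensions, and it also verifies zeros that uniformly small perturbations destroy (Example 5.1).

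The key step is Theorem 4.4. An approximately feasible point does not yield a valid bound. We show, however, that exact feasibility follows if *all small polynomial perturbations of a certain degree* are approximately feasible, with a computable tolerance and under two checkable side conditions.

Section 2 describes the setting and the obstruction to convergence. Section 3 collects three tools. The algorithm is developed in Sect. 4, first for regular and then for singular points. Section 5 examines the scope of the result, and Sect. 6 contains final remarks.

We write $\|\cdot\|$ for the Euclidean norm. Polynomial maps are identified with their coefficient vectors. The *width* of a box is its largest edge length, and infeasible problems have minimal value $+\infty$.

## 2 Difficulties in computing valid upper bounds

### 2.1 The computational framework

A spatial branch-and-bound method subdivides $B$ and stops when its best upper bound is within a tolerance $\varepsilon>0$ of its overall lower bound. Convergent lower bounds are standard, so we consider only upper bounds.

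The data are accessed through *enclosures*. A query consists of a component of the data or one of its partial derivatives, a rational box $X\subseteq B$ (possibly a point), and a rational tolerance $\delta>0$. The answer is a rational interval that contains the range on $X$ and whose endpoints are within $\delta$ of the minimum and the maximum. Any fixed assignment of such answers is *admissible*. Convergent interval extensions, combined with subdivision, provide such answers. For $C^1$ data only derivatives of order at most one are queried.

An algorithm with this access is a *valid procedure* if every number it outputs is at least $v^*$, for all data and all admissible enclosures.

### 2.2 Stability as a necessary condition

For smooth data, a *perturbation sequence* is a sequence of smooth pairs $(g^k,h^k)$ that converges to $(g,h)$ uniformly on $B$, together with every derivative. Let $M^k$ and $v^k$ be the feasible set and the minimal value of the perturbed problem.

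**Definition 2.1** A feasible point $x^*$ is *stable* if $\operatorname{dist}(x^*,M^k)\to0$ for every perturbation sequence. The *stable value* $v^+$ is the supremum of $\limsup_k v^k$ over all perturbation sequences.

We have $v^+\ge v^*$, and equality means that the minimal value is upper semicontinuous. For instance, the constraint $x^3=0$ on $[-1,1]$ gives $v^+=v^*$, while $x^2=0$ gives $v^+=+\infty$. The next statement adapts the usual argument that numerical verification requires robustness (cf. [9]).

**Proposition 2.2** *For all smooth data there are admissible enclosures with which every output of every valid procedure is at least $v^+$.*

*Proof* Answer a query of tolerance $\delta$ by taking an enclosure of tolerance $\delta/3$ and widening it by $\delta/3$ at both ends. An output $u$ depends on finitely many answers. Given a perturbation sequence, these answers are also admissible for $(f,g^k,h^k)$ when $k$ is large. Validity gives $u\ge v^k$ for those $k$. □

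## 3 The theorems of Miranda, Kergin and Łojasiewicz

**Theorem 3.1** (Miranda [19]) *Let $\Phi:[-e,e]^m\to\mathbb R^m$ be continuous. Suppose that, for each $j$, $\Phi_j\le0$ on the facet $y_j=-e$ and $\Phi_j\ge0$ on the facet $y_j=e$. Then $\Phi$ has a zero.*

**Theorem 3.2** (Kergin [14], Micchelli and Milman [18]) *Let $\varphi$ be $C^r$ near a box $Y$, and let $x^0,\dots,x^r\in Y$ be nodes, not necessarily distinct. Define*

$$\mathcal K\varphi(x)=\sum_{k=0}^r\int_{\Delta_k}D^k\varphi\Big(\sum_{i=0}^k t_ix^i\Big)[x-x^0,\dots,x-x^{k-1}]\,dt, \tag{1}$$

*where the standard simplex $\Delta_k$ carries the uniform measure of mass $1/k!$. Then $\mathcal K\varphi$ is a polynomial of degree at most $r$. At a node that occurs $j$ times, $\mathcal K\varphi$ and $\varphi$ have the same derivatives of order less than $j$.*

We apply $\mathcal K$ to maps componentwise. By (1), each coefficient of $\mathcal K\varphi$ is a rational linear combination of averages of derivatives of $\varphi$, multiplied by monomials in the nodes. Interval arithmetic therefore encloses these coefficients simultaneously for *all* choices of nodes in $Y$. If $Y$ shrinks to a point and the tolerance tends to zero, the enclosures converge to the coefficients of the Taylor polynomial at that point. This uniformity in the nodes is used in [1, 12] to pass from polynomials to smooth random fields.

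The third tool is an effective form of the gradient inequality.

**Lemma 3.3** *Let $L$ be a rational polynomial, and let $C$ be a compact set given by rational polynomial inequalities. One can compute an integer $N\ge1$ such that*

$$\|\nabla L\|\ge|L|^{1-1/N}\quad\text{at all points of $C$ with } 0<|L|\le 1/N. \tag{2}$$

*Proof* Łojasiewicz's inequality [17] states that $\|\nabla L\|\ge c|L|^\vartheta$ near each zero of $L$, for some $c>0$ and $\vartheta\in(0,1)$. By compactness, one pair $c,\vartheta$ works at all points of $C$ where $|L|$ is small. For large $N$ and $0<|L|\le1/N$,

$$|L|^{1-1/N}\le N^{-(1-\vartheta-1/N)}|L|^\vartheta\le c|L|^\vartheta .$$

So (2) holds for large $N$. For fixed $N$, raising (2) to the power $2N$ gives a first-order sentence over the reals, which is decidable by Tarski's theorem [20]. It suffices to try $N=1,2,\dots$ □

## 4 Upper bounds that converge to the minimal value

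We begin with points satisfying MFCQ. Sections 4.2 and 4.3 treat isolated singular zeros, and Sect. 4.4 shows that these two cases suffice.

### 4.1 Verification in the regular case

A feasible point $x^*$ satisfies MFCQ if $Dh(x^*)$ has rank $m$ and there is a vector $d$ such that

- $Dh(x^*)d=0$,
- $\nabla g_i(x^*)^\top d<0$ whenever $g_i(x^*)=0$,
- $d_j>0$ whenever $x_j^*=\underline b_j$, and $d_j<0$ whenever $x^*_j=\bar b_j$.

The following construction combines the use of Miranda's theorem in [11], the directions of [16], and inner linearizations as in [2].

Let $X\subseteq B$ be a rational box with midpoint $c$ and width $w>0$, and put $Y=B\cap(c+[-w,w]^n)$. For each component $\varphi$ of the data, enclose $\varphi(c)$ and the partial derivatives of $\varphi$ on $Y$ with tolerance $w^2$. Let $a_\varphi$ and $b_\varphi$ be the midpoints of these enclosures, and let $r_{\varphi,0},r_{\varphi,1},\dots,r_{\varphi,n}$ be their radii. Put

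$$\ell_\varphi(x)=a_\varphi+b_\varphi^\top(x-c),\qquad e=w^2+\max_\varphi\Big(r_{\varphi,0}+w\sum_{j=1}^n r_{\varphi,j}\Big).$$

The mean value theorem gives $|\varphi-\ell_\varphi|\le e$ on $Y$. We have $e=o(w)$, and $e=O(w^2)$ if the gradients are Lipschitz continuous. Ordinary interval extensions of the gradients, of width $o(1)$ or $O(w)$ respectively, give the same orders.

Let $A$ be the Jacobian of $\ell_h$. If it has rank $m$, put $A^+=A^\top(AA^\top)^{-1}$ and $s=e\|A^+\|_\infty$, and consider the linear program

$$\begin{aligned}LP(X):\quad\min_z\ \ &\ell_f(z)+s\|b_f\|_1+e\\ \text{s.t.}\ \ &\ell_h(z)=0,\quad z+[-s,s]^n\subseteq Y,\\ &\ell_{g_i}(z)+s\|b_{g_i}\|_1+e\le0,\quad i\in I .\end{aligned}$$

Let $u_{LP}(X)$ be its minimal value. If $A$ has smaller rank, put $u_{LP}(X)=+\infty$.

**Proposition 4.1** *We always have $u_{LP}(X)\ge v^*$. Let $x^*$ be a feasible point satisfying MFCQ, and let $X^k\ni x^*$ be rational boxes in $B$ with positive widths $w_k\to0$. Then, with $e_k$ the corresponding values of $e$,*

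$$u_{LP}(X^k)\le f(x^*)+O(e_k)\quad\text{for large }k.$$

*Proof* Let $z$ be feasible for $LP(X)$. For $y\in[-e,e]^m$, the point $z+A^+y$ lies in $z+[-s,s]^n\subseteq Y$, and $\ell_h(z+A^+y)=y$. Hence $\|h(z+A^+y)-y\|_\infty\le e$. Theorem 3.1 gives a zero of $h$ in $z+[-s,s]^n$. At this zero $g\le0$, and $f$ is at most the objective value of $z$. This proves validity.

Along the sequence we have $A_k\to Dh(x^*)$. So $A_k^+$ eventually exists and is bounded, $s_k=O(e_k)$, and $d_k:=d-A_k^+A_kd\to d$. For a constant $\beta>0$ put

$$z^k=x^*-A_k^+\ell_h(x^*)+\beta e_kd_k .$$

Then $\ell_h(z^k)=0$, and the second term is $O(e_k)$ because $\|\ell_h(x^*)\|_\infty\le e_k$.

If $g_i(x^*)=0$, the left-hand side of the $i$-th inequality at $z^k$ is at most $e_k(c_0+\beta\, b_{g_i}^\top d_k)$, with $c_0$ independent of $k$ and $\beta$. Since $b_{g_i}^\top d_k\to\nabla g_i(x^*)^\top d<0$, this is eventually negative for a sufficiently large fixed $\beta$. The same estimate shows that the cube $z^k+[-s_k,s_k]^n$ respects the active bounds of $B$.

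This cube lies within distance $O(e_k)=o(w_k)$ of $x^*$. So the inactive constraints eventually hold as well. As $x^*$ is within $w_k/2$ of the midpoint of $X^k$ in the maximum norm, the cube eventually lies in $Y^k$. Thus $z^k$ is feasible, with objective value $f(x^*)+O(e_k)$. □

### 4.2 A first step in the singular case: counting critical points

From now on the data are smooth unless stated otherwise. For a vector $\omega$ of $\kappa$ positive integers put

$$\Psi_p(x)=\sum_{j=1}^{\kappa}\omega_jF_{p,j}(x)^2,\qquad W=\max_j\omega_j .$$

Note that $\Psi_p\ge\|p\|^2$. We need a checkable bound on the number of critical points of $\Psi_p$ for $p$ near $h$.

**Lemma 4.2** *Let $x^*$ be a singular zero of finite type. For some $\omega$, the partial derivatives of $\Psi_h$ generate an ideal of finite codimension $\mu\ge1$ in $\mathbb R[[x-x^*]]$.*

*Proof* Assume $x^*=0$. Write $F_j$ for the Taylor series of $F_{h,j}$ and $\mathfrak m$ for the maximal ideal. First treat the $\omega_j$ as indeterminates, and let $\mathbb F$ be an algebraic closure of $\mathbb R(\omega)$. Let $\mathcal J\subseteq\mathbb F[[x]]$ be generated by the partial derivatives of $\Psi=\sum_j\omega_jF_j^2$.

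Suppose that $\mathcal J$ has infinite codimension. Then $\mathbb F[[x]]/\mathcal J$ has a one-dimensional domain as a quotient, and the normalization of this domain is $\mathbb F[[t]]$. The images of the $x_i$ form a nonzero arc $\gamma\in(t\,\mathbb F[[t]])^n$ with $\nabla\Psi(\gamma)=0$. Hence $\frac{d}{dt}\Psi(\gamma)=0$, and $\Psi(0)=0$ gives $\Psi(\gamma)=0$.

The derivation $\partial/\partial\omega_j$ extends to $\mathbb F$, and it acts on $\mathbb F[[t]]$ coefficientwise. Since the $F_j$ have real coefficients, applying it to $\Psi(\gamma)=0$ gives

$$0=F_j(\gamma)^2+\nabla\Psi(\gamma)^\top\frac{\partial\gamma}{\partial\omega_j}=F_j(\gamma)^2 .$$

By finite type, a power of each $x_i$ lies in the ideal generated by the $F_j$. So $\gamma=0$, a contradiction.

Consequently $\mathfrak m^\nu\subseteq\mathcal J+\mathfrak m^{\nu+1}$ for some $\nu$. This inclusion says that finitely many linear systems with coefficients in $\mathbb R[\omega]$ are solvable over $\mathbb F$. They are then solvable over $\mathbb R(\omega)$. Substitute positive integers for $\omega$ at which no denominator of the solutions vanishes. The inclusion now holds in $\mathbb R[[x]]$, and Nakayama's lemma shows that the specialized ideal contains $\mathfrak m^\nu$. Its codimension is positive because $\nabla\Psi_h(0)=0$. □

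Now let $\omega$, an integer $\mu\ge1$, a rational $\eta\in(0,1]$ and a rational box $Y\subseteq B$ with nonempty interior be arbitrary. Let $\mathcal P$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^m$ of degree at most $3\mu$, and put

$$\Pi=\{\pi\in\mathcal P:\|\pi\|\le\eta\}.$$

For $\pi\in\Pi$ and $\mu+1$ nodes in $Y$, form the matrix $E$ whose columns are the coefficient vectors of

$$\mathcal K\big(x^\alpha\,\partial_i\Psi_{h+\pi}\big),\qquad|\alpha|\le\mu,\quad i=1,\dots,n .$$

It has $D=\binom{n+\mu}{n}$ rows. Replace each coefficient of $\pi$ by $[-\eta,\eta]$ and use enclosures of tolerance $\delta$ on $Y$ in (1). This gives an interval matrix $[E]$ that contains all these matrices. Our first test is:

**(T1)** The interval evaluation of some minor of $[E]$ of order $D-\mu$ excludes zero.

This is an interval version, for smooth maps, of the multiplicity operators studied by Binyamini and Novikov [3], which go back to Gabrielov and Khovanskii.

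**Lemma 4.3**

*(a) If (T1) holds, then $\Psi_{h+\pi}$ has at most $\mu$ critical points in $Y$ for each $\pi\in\Pi$.*

*(b) For $x^*,\omega,\mu$ as in Lemma 4.2, (T1) holds whenever $x^*\in Y$ and $\eta$, $\delta$ and the width of $Y$ are sufficiently small.*

*Proof* (a) Suppose that there are $\mu+1$ distinct critical points, and use them as nodes. Every column of $E$ then represents a polynomial that vanishes at these points. Evaluations at $\mu+1$ distinct points are linearly independent on polynomials of degree at most $\mu$. So $\operatorname{rank}E\le D-\mu-1$, contrary to (T1).

(b) In the limit, $[E]$ tends to the matrix formed by the Taylor polynomials of order $\mu$ of the functions $x^\alpha\partial_i\Psi_h$ at $x^*$. Its columns span $(\mathcal J+\mathfrak m^{\mu+1})/\mathfrak m^{\mu+1}$, where $\mathcal J\subseteq\mathbb R[[x-x^*]]$ is the ideal in the statement of Lemma 4.2. This space has codimension at most $\mu$. So the limit matrix has a nonzero minor of order $D-\mu$, and continuity of interval arithmetic gives (T1). □

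### 4.3 A second step: from approximate to exact feasibility

Keep $\omega,\mu,\eta$ and $Y$. Using (1) and enclosures of tolerance $1$, compute an integer $R$ such that $\|\mathcal Kh\|+1\le R$ for all choices of $3\mu+1$ nodes in $Y$. Consider

$$L(P,x^1,\dots,x^\mu,\lambda_1,\dots,\lambda_{\mu-1})=\sum_{i=1}^\mu\lambda_i\Psi_P(x^i),\qquad\lambda_\mu:=1-\sum_{i<\mu}\lambda_i .$$

The coefficients of $P\in\mathcal P$ are among the variables, so $L$ is a polynomial with integer coefficients that does not depend on $h$. Apply Lemma 3.3 to $L$ and

$$C=\{\|P\|\le R,\ \ x^i\in Y,\ \ \lambda_i\ge0\ \ (i=1,\dots,\mu)\}$$

to obtain $N$. For a rational $\tau$ with

$$0<\tau\le\Big(\frac{\eta}{2N}\Big)^N \tag{3}$$

the remaining tests are:

**(T2)** $\displaystyle\min_{\pi\in\Pi}\ \min_{x\in\partial Y}\|h(x)+\pi(x)\|^2>\tau$.

**(T3)** $\displaystyle\max_{\pi\in\Pi}\ \min_{x\in Y}\|h(x)+\pi(x)\|^2<\tau/W$.

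Enclosures provide approximate point values and a Lipschitz constant of $h$. Both left-hand sides can therefore be approximated to any accuracy on finite grids. If (T2) and (T3) hold, a sufficiently accurate approximation proves them.

**Theorem 4.4** *If (T1), (T2), (T3) and (3) hold, then $h$ has a zero in $Y$.*

*Proof* Suppose that it has none. We construct a point of $C$ at which (2) fails.

*Step 1: a continuous measure of infeasibility.* On $\Pi$ define the continuous functions

$$\rho(\pi)=\min_Y\|h+\pi\|^2,\qquad\psi(\pi)=\min_Y\Psi_{h+\pi}.$$

The set $O=\{\pi\in\Pi:\rho(\pi)>0\}$ is relatively open and contains $0$.

Let $\pi\in O$ and $p=h+\pi$. By (T2) and (T3), a minimal point $x$ of $\|p\|^2$ on $Y$ is interior. Thus $Dp(x)^\top p(x)=0$ with $p(x)\ne0$. All $m\times m$ minors of $Dp(x)$ therefore vanish, and $\Psi_p(x)\le W\rho(\pi)$. We obtain

$$0<\rho\le\psi\le W\rho<\tau\quad\text{on }O. \tag{4}$$

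Put $\theta=\psi^{1/N}$ on $O$ and $\theta=0$ on $\Pi\setminus O$. By (4), $0\le\theta\le(W\rho)^{1/N}$ on $\Pi$. Hence $\theta$ is continuous.

*Step 2: an almost stationary perturbation.* As in Ekeland's principle [6], let $\bar\pi$ maximize

$$\theta(\pi)-\frac{\|\pi\|}{2N}$$

on $\Pi$. The maximum is at least $\theta(0)>0$. So $\bar\pi\in O$, and (3) and (4) give

$$\|\bar\pi\|<2N\theta(\bar\pi)<2N\tau^{1/N}\le\eta .$$

Thus $O$ contains a neighborhood of $\bar\pi$ in $\mathcal P$.

Put $p=h+\bar\pi$ and $\sigma=\psi(\bar\pi)\in(0,\tau)$. Since $\Psi_p\ge\|p\|^2>\tau$ on $\partial Y$, all minimal points of $\Psi_p$ on $Y$ are critical points. By Lemma 4.3(a) we can list all of them as $x^1,\dots,x^\mu$, with repetitions if necessary.

Let $a_i\in\mathcal P$ be the gradient of $\pi\mapsto\Psi_{h+\pi}(x^i)$ at $\bar\pi$. Let $a=\sum_i\lambda_ia_i$ be the element of least norm in their convex hull, so that $\langle a_i,a\rangle\ge\|a\|^2$ for all $i$. Danskin's formula [5] for the directional derivative of a minimum function gives

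$$\psi'(\bar\pi;a)=\min_i\langle a_i,a\rangle\ge\|a\|^2 .$$

Maximality of $\bar\pi$ gives $\theta'(\bar\pi;a)\le\|a\|/(2N)$. Therefore $\frac1N\sigma^{1/N-1}\|a\|^2\le\|a\|/(2N)$, and so

$$\|a\|\le\tfrac12\sigma^{1-1/N}. \tag{5}$$

*Step 3: passage to a polynomial.* Take each of $x^1,\dots,x^\mu$ three times as a node, and take $x^1$ once more. Put $P=\mathcal Kh+\bar\pi$. Then $P\in\mathcal P$ and $\|P\|\le R$. By Theorem 3.2, $P$ and $p$ agree up to order two at every $x^i$. It follows that

$$\Psi_P(x^i)=\sigma,\qquad\nabla\Psi_P(x^i)=0,\qquad\Psi_{P+\xi}(x^i)=\Psi_{p+\xi}(x^i)\quad(\xi\in\mathcal P).$$

At the point $(P,x^1,\dots,x^\mu,\lambda)\in C$ we thus have $L=\sigma\in(0,1/N]$. The derivatives of $L$ with respect to the $x^i$ vanish. Those with respect to the $\lambda_i$ equal $\sigma-\sigma=0$. The gradient with respect to $P$ is $a$. Now (2) gives $\|a\|\ge\sigma^{1-1/N}$, contradicting (5). □

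A *singular trial* is a tuple $(Y,\omega,\mu,\eta,\tau,\delta)$ of rational parameters as above. To evaluate it, compute $R$ and $N$, and check (3) and (T1). Then try to confirm (T2) and (T3) by approximations of accuracy $\delta$, and $g\le0$ on $Y$ by enclosures of tolerance $\delta$. If all checks succeed, the value of the trial is the upper endpoint of the enclosure of $f$ on $Y$ with tolerance $\delta$. Otherwise it is $+\infty$. This computation is finite, and by Theorem 4.4 the value is at least $v^*$.

Put $\Omega=\{x\in\operatorname{int}B: g_i(x)<0,\ i\in I\}$.

**Corollary 4.5** *Let $x^*\in\Omega$ be an isolated zero of $h$ that is singular, stable and of finite type. For each $\varepsilon>0$, some singular trial has value less than $f(x^*)+\varepsilon$.*

*Proof* Take $\omega$ and $\mu$ from Lemma 4.2. Choose a rational box $Y\subseteq\Omega$ with $x^*$ in its interior. Choose it so small that Lemma 4.3(b) applies, that it contains no other zero of $h$, and that $f<f(x^*)+\varepsilon$ on $Y$. This fixes $R$ and $N$.

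For small $\eta$, every $h+\pi$ with $\pi\in\Pi$ has a zero in $Y$. Otherwise a sequence $\pi^k\to0$ would contradict stability. For small $\eta$, the left-hand side of (T2) is also positive. Fix such an $\eta$ within the range of Lemma 4.3(b). The left-hand side of (T3) is then zero, so (3), (T2) and (T3) hold for small $\tau$. With $\tau$ fixed, all checks succeed for small $\delta$, and the value is as claimed. □

### 4.4 The general case

A *regular trial* is a rational box $Z\subseteq B$ of positive width, and its value is $u_{LP}(Z)$. Fix a computable enumeration of all trials. For data that are only $C^1$, singular trials are omitted.

> **Algorithm 1**
>
> **Input:** a rational box $X\subseteq B$ of width $w>0$.
>
> **Phase 1.** Compute $u_{LP}(X)$.
>
> **Phase 2.** Evaluate the first $\lceil1/w\rceil$ trials, reusing values from earlier calls.
>
> **Output:** the smallest value $u(X)$ found.

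Let $u_\infty$ be the infimum of the values of all trials. Let $S$ consist of the regular zeros of $h$ in $\Omega$ and of the points that satisfy the hypotheses of Corollary 4.5. Regular zeros in $\Omega$ satisfy MFCQ with $d=0$. Hence Proposition 4.1 and Corollary 4.5 give, for smooth data,

$$v^*\le u_\infty\le\inf_S f. \tag{6}$$

It remains to show that, away from the closure $\overline S$, feasible points of finite type can be perturbed away.

**Lemma 4.6** *Let $Q\subseteq B$ be compact and disjoint from $\overline S$, and let all feasible points in $Q$ be of finite type. Then there are an open set $U'\supseteq Q$ and a perturbation sequence with $M^k\cap U'=\emptyset$ for large $k$.*

*Proof* Let $z\in Q$ be feasible. By finite type there is an $r$ such that each $(x_i-z_i)^r$ is a polynomial combination of the components of $F_h$, up to an error $O(\|x-z\|^{r+1})$. So $F_h(x)\ne0$ for $x\ne z$ near $z$.

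Let $\Sigma$ be the compact set of feasible singular zeros. We have shown that the points of $\Sigma\cap Q$ are isolated in $\Sigma$. Thus $\Sigma\cap Q$ is finite and $\Sigma\setminus Q$ is closed. Choose an open set $U\supseteq Q$ that misses $\Sigma\setminus Q$ and $\overline S$.

A zero of $h$ in $U\cap\Omega$ does not belong to $S$. It is therefore singular and lies in $\Sigma\cap Q$. So there are finitely many such zeros, and each is an isolated zero of finite type. As they do not belong to $S$, none of them is stable.

Let $z$ be one of them. After passing to a subsequence, there is a perturbation sequence $(g^k,h^k)$ with no feasible point in some closed ball $V\subseteq U\cap\Omega$ around $z$. We choose these balls pairwise disjoint. For large $k$ we have $g^k<0$ on $V$, so $h^k$ has no zero in $V$.

Let $\chi$ be a smooth cutoff function that is supported in $V$ and equals one near $z$. For large $k$, the map $h+\chi\,(h^k-h)$ has no zero in $V$. Indeed, it equals $h^k$ near $z$, and $\|h\|$ is bounded away from zero on the rest of $V$. Making this change in every ball gives smooth maps $\hat h^k$ that converge to $h$ with all derivatives and have no zero in $U\cap\Omega$.

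Finally, let $T_k(x)=x+(\operatorname{mid}(B)-x)/k$, which maps $B$ into its interior. The functions $g_i\circ T_k+1/k$, $i\in I$, and $\hat h^k\circ T_k$ form a perturbation sequence. If $x$ is feasible for them, then $T_k(x)$ is a zero of $\hat h^k$ in $\Omega$, so $T_k(x)\notin U$. Any open set $U'\supseteq Q$ with compact closure in $U$ satisfies $T_k(U')\subseteq U$ for large $k$, and it has the required property. □

We can now prove the main result.

**Theorem 4.7** *Let $x^*$ be a globally minimal point of $P(B)$, and let $X^k\subseteq B$ be any rational boxes that contain $x^*$ and have positive widths $w_k\to0$. For all admissible enclosures, Algorithm 1 returns valid bounds $u(X^k)\ge v^*$, and the following hold.*

*(a) If the data are $C^1$ and MFCQ holds at $x^*$, then Phase 1 alone gives $u(X^k)-v^*=o(w_k)$. The error is $O(w_k^2)$ if the gradients are Lipschitz continuous near $x^*$.*

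*(b) If the data are smooth and $x^*$ is stable and of finite type, then $u(X^k)\to v^*$.*

*(c) Let the data be smooth and all globally minimal points be of finite type. If $v^+=v^*$, then $u(X^k)\to v^*$. If $v^+>v^*$, no valid procedure converges to $v^*$ for all admissible enclosures.*

*(d) If the data are smooth and all feasible points are of finite type, then $\limsup_k u(X^k)\le v^+$. No valid procedure guarantees a smaller limit.*

*Proof* Validity follows from Proposition 4.1 and Theorem 4.4, and (a) follows from Proposition 4.1. The negative statements in (c) and (d) follow from Proposition 2.2. Every trial is eventually evaluated, so $\limsup_k u(X^k)\le u_\infty$. By (6), it remains to bound $\inf_Sf$.

(b) If $x^*\notin\overline S$, then Lemma 4.6 with $Q=\{x^*\}$ contradicts stability. Hence $x^*\in\overline S$ and $\inf_Sf=v^*$.

(c) Let $Q$ be the set of globally minimal points, and suppose that it misses $\overline S$. Take $U'$ and the perturbation sequence from Lemma 4.6. If $\liminf_kv^k\le v^*$, then perturbed minimal points accumulate at a feasible point outside $U'$ with objective value at most $v^*$. This is impossible, because $Q\subseteq U'$. So $v^+>v^*$. Consequently $v^+=v^*$ forces $Q\cap\overline S\ne\emptyset$, and then $\inf_Sf=v^*$.

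(d) For any real $v<\inf_Sf$, apply Lemma 4.6 to $Q=\{x\in B:f(x)\le v\}$. It gives $v^k\ge v$ for large $k$, so $v^+\ge v$. Hence $\inf_Sf\le v^+$. □

In particular, $u_\infty=v^*$ in case (a), in case (b), and in case (c) with $v^+=v^*$. Consider a branch-and-bound method that bisects longest edges, calls Algorithm 1 on each new box, and has lower bounds converging to $v^*$. An infinite run would generate boxes of arbitrarily small width, so its upper bounds would also converge to $v^*$. In these cases the method therefore terminates for every $\varepsilon>0$.

## 5 The scope of the result

The following example uses the classical facts that the Hopf map generates $\pi_3(S^2)\cong\mathbb Z$ and that $\pi_4(S^3)\cong\mathbb Z/2$. It shows that Theorem 4.7 covers problems on which the topological tests of [7–9] cannot succeed.

**Example 5.1** For $y=(z_1,z_2)\in\mathbb C^2=\mathbb R^4$ let

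$$q^0(y)=\big(|z_1|^2-|z_2|^2,\ \operatorname{Re}z_1^2z_2,\ \operatorname{Im}z_1^2z_2\big).$$

This map has no zero on $S^3$. Up to homotopy in $\mathbb R^3\setminus\{0\}$, it is the Hopf map composed with the degree two map $(z_1,z_2)\mapsto(z_1^2/|z_1|,z_2)$. So it represents $\pm2\in\pi_3(S^2)$.

By Bertini's theorem, an arbitrarily small rational change of the coefficients gives homogeneous components of degrees $2,3,3$ whose zero sets meet transversally in $\mathbb{CP}^3$. Call the resulting map $q$. It has the same homotopy class, and $0$ is its only real zero. Moreover $0$ is the only complex zero of $F_q$. Put

$$h(t,y)=(t,q(y)),\qquad B=[-1,1]^5,\qquad I=\emptyset,$$

and let $f$ be any smooth function. The origin is the only feasible point, and $Dh(0)$ has rank one. By the Nullstellensatz the origin is of finite type.

It is also stable. Let $h^k\to h$ with first derivatives, and fix $r\in(0,1)$. For large $k$ and $\|y\|\le r$, the equation $h^k_1(t,y)=0$ has a unique solution $t_k(y)\in[-r,r]$. This solution is continuous in $y$ and tends to zero uniformly. The other three components of $h^k(t_k(y),y)$ converge uniformly to $q$. For large $k$ they are therefore not null-homotopic on $\|y\|=r$, and they have a common zero in the ball. Theorem 4.7(b) applies.

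On the other hand, the restriction of $h$ to a sphere around the origin represents the suspension of $\pm2$, which vanishes in $\pi_4(S^3)$. Hence $h$ is a uniform limit of smooth maps without zeros [4, Theorem 3.6 and Corollary 3.7]. Any valid test whose success persists under uniformly small perturbations must fail here. This includes degree tests on slices and the obstruction tests of [7, 8]. The test of [11] fails too, since for $m<n$ its sign conditions imply infinitely many zeros.

Next we show that finite type cannot simply be omitted from Theorem 4.7(c). We use a theorem of Franek and Krčál [7]. For a rational piecewise linear system $H=0$, $G\le0$ on $[-1,1]^n$, let $\operatorname{rob}$ be the supremum of those $\varepsilon$ for which all continuous $\varepsilon$-perturbations in the maximum norm are solvable. Put $\operatorname{rob}=0$ for unsolvable systems. For three equations, with the numbers of variables and inequalities part of the input, no algorithm always returns a true one of the two statements "$\operatorname{rob}>0$" and "$\operatorname{rob}<1$".

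**Proposition 5.2** *No valid procedure, taking $n$ and $I$ as part of its input, outputs a finite bound for all admissible enclosures of all smooth problems with $m=3$ and $v^+=v^*<\infty$.*

*Proof* Given $(H,G)$, compute rational polynomial maps with $\|H'-H\|\le1/10$ and $\|G'-G\|_\infty\le1/10$ on $B=[-1,1]^n$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with computable derivatives that vanishes on $(-\infty,1/16]$ and equals one on $[1/4,\infty)$. Put

$$f=0,\qquad h=\chi(\|H'\|^2)\,H',\qquad g_i=G_i'+1/5 .$$

The pair $(h,g)$ is within $3/5$ of $(H,G)$. So $\operatorname{rob}\ge1$ implies $v^+=v^*=0$.

If $\operatorname{rob}=0$, there is an unsolvable system with $\|\tilde H-H\|\le1/10$ and $\|\tilde G-G\|_\infty\le1/10$. It can be chosen smooth, since unsolvability is an open condition. Where $g\le0$ we have $\tilde G\le0$ and hence $\tilde H\ne0$. Where $h\neq0$ we have $\|H'\|>1/4>\|\tilde H-H'\|$ and hence $h^\top\tilde H>0$. So $h+\tilde H/k$ has no zero with $g\le0$, and $v^+=+\infty$.

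Suppose that a procedure as in the statement exists. Run it on $(f,g,h)$ with the enclosures of Proposition 2.2, which are computable here. A finite output proves $\operatorname{rob}>0$, and it occurs if $\operatorname{rob}\ge1$. In parallel, enumerate rational polynomial systems, and decide by Tarski's theorem whether they are unsolvable and at distance less than one from $(H,G)$. This search succeeds exactly when $\operatorname{rob}<1$. One of the two computations stops with a true statement, contradicting [7]. □

## 6 Final remarks

For smooth problems whose globally minimal points are of finite type, convergent upper bounds can be guaranteed exactly when the minimal value is upper semicontinuous. Algorithm 1 needs no prior knowledge of ranks, multiplicities or active sets, and its bounds remain valid when the assumptions fail.

The two phases differ greatly in cost. Phase 1 solves one linear program per box. Phase 2 is an exhaustive search that uses quantifier elimination and derivatives of order $3\mu$. We have neither bounded its running time nor implemented it. Explicit values for $N$ and smaller families of perturbations in (T3) would be natural steps towards a practical version.
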